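# Fair Sortition in a Single Spin

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly can be selected transparently by publishing a long list of panels and drawing one in public. A wheel of fortune is simpler: each volunteer owns one arc, as long as her selection probability, and $k$ equally spaced pointers choose the panel. A wheel realizes any selection probabilities exactly, but it need not respect overlapping demographic quotas. We prove that the $n$ volunteers can always be ordered so that *every* spin gives every group its expected number of seats to within $\sqrt t\cdot\mathrm{polylog}(nt)$, where $t$ is the number of features. Some instances force an error of $\Omega(\sqrt t)$. This follows from a general theorem: for arbitrary real inclusion probabilities and any norm, some ordering makes every systematic sample meet Banaszczyk's vector balancing bound up to a polylogarithmic factor. When the probabilities are multiples of $1/m$, a randomized algorithm running in time $\mathrm{poly}(n,m,t)$ achieves error $\sqrt t\cdot\mathrm{polylog}(mnt)$. The logarithmic factors have large exponents, so the guarantees are asymptotic.

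## 1 Introduction

A *citizens' assembly* is a panel of $k$ people drawn at random from a pool of $n$ volunteers, subject to quotas on features such as age, gender and region. Current algorithms make the volunteers' selection probabilities as equal as the quotas permit [6]. The public, however, has little reason to trust probabilities that exist only inside a computer.

Flanigan, Kehne and Procaccia [8] therefore asked for a procedure whose probabilities can be read off, and seen to be enacted, by people with no training in probability. Their solution is a uniform lottery over a published list of $m$ feasible panels. They showed that such a list can preserve all selection probabilities to within $k/m$, and that an error of $\Omega(\sqrt k/m)$ can be unavoidable. The list has $mk$ entries, and a volunteer learns her probability by counting her appearances in it. They also noted that the list gives no evidence that these probabilities are the fairest possible.

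For a single feature, their Theorem B.7 uses a much simpler device. The volunteers are sorted by feature value and laid end to end, each taking up space in proportion to her probability. A panel is then read off at $k$ equally spaced points. We call this device a *wheel*; statisticians know it as Madow's systematic sampling [13]. On a wheel, each volunteer wins on one interval of outcomes, whose length is exactly her probability. The whole lottery is described by a list of $n$ names and numbers.

Sorting balances one feature, but real assemblies have several, and no order is sorted by all of them. This leads to our question:

> *Given any selection probabilities and any number of overlapping features, can the volunteers be arranged on a wheel so that every spin nearly meets every quota?*

The word "every" matters. A quota is a promise about the panel that is actually seated, so a bound on the average error does not fulfil it.

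If the lottery may take any form, small error is well understood. The cube method [5] and the rounding of Flanigan et al. [7] realize prescribed probabilities with an error independent of $k$. For the underlying discrepancy problem there are Banaszczyk's theorem [2] and the recent proof of the Komlós conjecture [9]. None of these produces a wheel. Neither do the independently sampled lists of de Azevedo and Gölz [4]. For wheels, survey practice relies on nested or serpentine sorting [17] and on space-filling orders [18], and recent work uses systematic samples in computational searches for balanced designs [10, 16]. Keeping volunteers with equal feature vectors together bounds the error by the number of distinct feature vectors, which can be exponential in the number of features. A random order can give typical errors of order $\sqrt k$.

**Results and Contributions.** Section 2 sets up the model. In Section 3 we answer the question affirmatively. Our main result, Theorem 3.2, allows arbitrary real probabilities, arbitrary covariates in the Euclidean unit ball, and any norm. It gives an order in which every spin has error $O(\log^{17}2n)$ times the expected norm of a standard Gaussian vector.

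For sortition with $t$ features, the error is $\sqrt t$ seats up to polylogarithmic factors, and we show that $\Omega(\sqrt t)$ is necessary. For $t$ binary features the error is also at most polynomial in $t$, whatever the sizes of the pool and the panel. For any fixed system of groups, wheels match the worst-case error of the best sampling design up to polylogarithmic factors.

Section 4 turns to fairness. If the quotas are relaxed by this error, a wheel loses no fairness. If they are sufficiently wide, a wheel meets them exactly with a small loss. Section 5 gives a polynomial-time construction for lotteries with $m\ge n$ outcomes, and shows how observers can check both the quotas and the optimality of Nash Welfare. Our guarantees are incomparable with those of [8], whose panels always meet the original quotas. Section 6 discusses this and other limitations.

## 2 Model

**Panel Selection Problem.** We follow [8]. The pool is $N=[n]$, and each of $t$ features $f$ assigns every volunteer a value. Let $N_{f,v}=\{i:f(i)=v\}$, let $d$ be the number of these groups, and let $\mathcal C$ be the set of feature vectors in the pool. A panel $P\subseteq N$ of size $k$ is *feasible* if $l_{f,v}\le|P\cap N_{f,v}|\le u_{f,v}$ for all $f,v$.

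A distribution over panels has *marginals* $\pi_i=\Pr[i\in P]$. Write $\pi(S)=\sum_{i\in S}\pi_i$. The marginals of any distribution over feasible panels lie in
$$\mathcal P=\{\pi\in[0,1]^N:\ \pi(N)=k,\ \ l_{f,v}\le\pi(N_{f,v})\le u_{f,v}\text{ for all }f,v\}.$$
We measure fairness by $\mathrm{Maximin}(\pi)=\min_i\pi_i$ or by Nash Welfare, $\mathrm{NW}(\pi)=(\prod_i\pi_i)^{1/n}$.

**Wheels.** Given $\pi$ and an order $\sigma=(i_1,\dots,i_n)$, put $x_j=\pi_{i_1}+\dots+\pi_{i_j}$, with $x_0=0$. A *spin* is a uniform number $\theta\in[0,1)$. It selects $i_j$ if $\lfloor x_j+\theta\rfloor-\lfloor x_{j-1}+\theta\rfloor=1$. Thus $i_j$ is selected exactly when $\theta\in[-x_j,-x_{j-1})$ modulo 1. For $\pi\in\mathcal P$, the marginals are exactly $\pi$ and every spin selects exactly $k$ people. If all $\pi_i$ are multiples of $1/m$, the wheel is a uniform lottery over $m$ panels.

**Our task: order the wheel so that every spin is balanced.** It helps to work more generally. Each of $n$ *items* has a real length $\pi_i\ge0$ and a vector $a_i\in\mathbb R^d$ of Euclidean norm $|a_i|\le1$. For an order $\sigma$ of any subset of the items, define the *discrepancy*
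$$E_\sigma(\theta)=\sum_j a_{i_j}\big(\lfloor x_j+\theta\rfloor-\lfloor x_{j-1}+\theta\rfloor-\pi_{i_j}\big)=\sum_j a_{i_j}\big(\{x_{j-1}+\theta\}-\{x_j+\theta\}\big),\tag{2.1}$$
where braces denote fractional parts. This is the sample total minus its expectation. If $\sigma$ orders $S$ and $\sigma'$ orders a disjoint set, their concatenation satisfies
$$E_{\sigma\sigma'}(\theta)=E_\sigma(\theta)+E_{\sigma'}(\theta+\pi(S)).\tag{2.2}$$
We measure discrepancy in an arbitrary seminorm $\|\cdot\|$ on $\mathbb R^d$, and write $\gamma=\mathbb E\|G\|$ for a standard Gaussian vector $G$. Logarithms are natural, and implied constants are absolute. Running times count operations on real numbers, including exponentials and random samples.

## 3 Theoretical Bounds on Quota Discrepancy

### 3.1 Worst-Case Upper Bounds

We begin with lotteries that have finitely many equally likely outcomes.

**Theorem 3.1.** *Suppose all lengths are multiples of $1/m$, and let $\lambda=\log 2n$ and $\mu=\log 2mn$. There is an order $\sigma$ such that every prefix $\sigma'$ of $\sigma$ satisfies*
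$$\sup_\theta\|E_{\sigma'}(\theta)\|=O\big(\lambda^2\mu^{7/2}(\lambda^2+\mu)\big)\,\gamma=O(\log^8 2mn)\,\gamma.$$
*A randomized algorithm finds such an order with probability at least $1/2$ in time $\mathrm{poly}(n,m,d)$.*

The proof is in Appendix A. Ordinary discrepancy arguments do not apply directly, because moving an arc displaces the arcs that it passes. We instead fix a uniformly random order gradually, by repeated halving. Once the contents of the blocks are fixed, rearranging one block does not affect the others. Each round of halving is then a vector balancing problem, whose vectors come from the blocks' *mean* discrepancies under a random order.

The obstacle is that these means can be large. We bound the mean at frequency $h$ by a ratio: the total distance of the phases $h\pi_i$ from the integers, divided by their net drift. We then show that $O(\log m)$ sign patterns account for all frequencies at which this ratio can be large. Splitting the pool in two, with a random bias along these patterns, gives each part enough drift. With high probability, every block inherits this drift.

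Our main theorem removes the dependence on $m$.

**Theorem 3.2.** *For arbitrary real lengths, there exists an order $\sigma$ such that*
$$\sup_\theta\|E_\sigma(\theta)\|=O(\log^{17}2n)\,\gamma.$$

This does not follow by taking $m$ large in Theorem 3.1. Many arc endpoints may coincide modulo 1 up to an arbitrarily small error, and rounding then changes some panels drastically. Appendix B shows that a constant fraction of the items always falls into one of two cases. In the first, endpoints are so unlikely to cluster that no order our construction can produce has a large cluster. In the second, the lengths lie just to one side of fractions with a common denominator, and the prefix bound of Theorem 3.1 controls the clusters.

### 3.2 Beyond-Worst-Case Upper Bounds

For sortition, the pool size can be replaced by the number of feature vectors.

**Corollary 3.3.** *For every instance and every $\pi\in[0,1]^N$ with $\pi(N)=k$, there is a wheel with marginals $\pi$ all of whose panels satisfy*
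$$\big||P\cap N_{f,v}|-\pi(N_{f,v})\big|\le\Delta\quad\text{for all }f,v,\qquad\text{where }\Delta=O\big(\sqrt{t\log 2d}\,\log^{17}2|\mathcal C|\big).$$

*Proof.* Merge the volunteers with each feature vector into one item, whose length is their total probability. Give it the indicator vector of its $t$ groups, divided by $\sqrt t$. Apply Theorem 3.2 with the maximum norm, for which $\gamma\le\sqrt{2\log 2d}$. Then subdivide each item among its volunteers. □

With $t$ binary features, $|\mathcal C|\le2^t$, so $\Delta=O(t^{18})$ regardless of $n$ and $k$.

The theorem also adapts to the structure of the groups. The *hereditary discrepancy* $\mathrm{herdisc}(A)$ of a matrix $A$ is the maximum, over sets $J$ of columns, of $\min_{\chi\in\{\pm1\}^J}\|A_J\chi\|_\infty$.

**Corollary 3.4.** *For every $A\in\{0,1\}^{s\times n}$ and every $\pi\in[0,1]^n$ with integer sum, there is a wheel with marginals $\pi$ all of whose panels satisfy*
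$$\|A(\mathbf 1_P-\pi)\|_\infty=O(\log^{3/2}2s\cdot\log^{17}2n)\cdot\mathrm{herdisc}(A).$$
*Conversely, for some such $\pi$, every panel in the support of any distribution with marginals $\pi$ has error at least $(\mathrm{herdisc}(A)-1)/2$.*

*Proof.* Matoušek, Nikolov and Talwar [14] show that $A=UV$, where the columns of $V$ have Euclidean norm at most 1 and the rows of $U$ have Euclidean norm $O(\log 2s)\,\mathrm{herdisc}(A)$. Apply Theorem 3.2 to the columns of $V$ with $\|x\|=\|Ux\|_\infty$.

For the converse, take a set $J$ attaining $\mathrm{herdisc}(A)$, and drop one element if $|J|$ is odd. Let $\pi$ be $1/2$ on $J$ and 0 elsewhere. Then $2(\mathbf 1_P-\pi)$ is a signing of $J$. □

### 3.3 Lower Bounds

The factor $\sqrt t$ is needed even when the marginals come from a distribution over feasible panels. The proof, in Appendix C, adapts the Hadamard instance with twins from [8].

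**Theorem 3.5.** *For every power of two $t\ge4$, there is an instance with $t$ binary features and $n=t-2$ in which the maximally fair distributions over feasible panels give everyone probability $1/2$. Every wheel with these marginals has a panel that violates a quota by at least $\sqrt{t-2}/4-1/2$.*

## 4 Theoretical Bounds on Fairness Loss

Let $\mathcal F$ be Maximin or NW. Let $\pi^*$ be the marginals of an $\mathcal F$-optimal distribution over feasible panels, and let $\Delta$ be as in Corollary 3.3.

**Corollary 4.1.**

*(a) There is a wheel with fairness at least $\mathcal F(\pi^*)$ on which no spin violates any quota by more than $\Delta$.*

*(b) Suppose some $\pi^0\in\mathcal P$ satisfies every quota with at least $s\ge\Delta$ seats to spare. Then there is a wheel with fairness at least $(1-\Delta/s)\mathcal F(\pi^*)$ on which every spin gives a feasible panel.*

*Proof.* Let $\pi^\circ$ maximize $\mathcal F$ over $\mathcal P$, so that $\mathcal F(\pi^\circ)\ge\mathcal F(\pi^*)$. For (a), apply Corollary 3.3 to $\pi^\circ$. For (b), apply it to $(1-\Delta/s)\pi^\circ+(\Delta/s)\pi^0$, which satisfies every quota with $\Delta$ seats to spare. Both objectives are monotone and homogeneous of degree one. □

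## 5 Algorithms for Computing and Auditing Wheels

**Computing a wheel.** Finding $\pi^\circ$ is a convex program in $n$ variables. It can be converted into a physical lottery efficiently.

**Corollary 5.1.** *Given $\pi\in\mathcal P$ and $m\ge n$, a randomized algorithm running in time $\mathrm{poly}(n,m,t)$ outputs a wheel whose marginals are multiples of $1/m$ and lie within $1/m$ of $\pi$. With probability at least $1/2$, no spin violates any quota by more than $O(\sqrt{t\log 2d}\,\log^8 2mn)$.*

*Proof.* Round each $m\pi_i$ up or down so that the sum remains $mk$. Each group's total changes by at most $n/m\le1$. Apply Theorem 3.1 to the scaled indicator vectors of the at most $nt$ nonempty groups. □

**Auditing the quotas.** The panel changes only at the points $-x_j$ modulo 1. An observer can therefore check all of the at most $n$ panels by turning the wheel once and updating the group counts.

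**Auditing fairness.** Because a wheel can use $\pi^\circ$, standard convex duality supplies evidence of maximal fairness. For NW, the organizer publishes prices $y_0$ and $y_{f,v}$ such that
$$\pi_i=1/\max\{1,c_i\},\qquad\text{where }c_i=y_0+\textstyle\sum_f y_{f,f(i)}.$$
A price $y_{f,v}$ may be positive only if $\pi(N_{f,v})=u_{f,v}$, and negative only if $\pi(N_{f,v})=l_{f,v}$. If $\pi\in\mathcal P$ passes these checks, then every $\pi'\in\mathcal P$ satisfies
$$\sum_i\log\frac{\pi'_i}{\pi_i}\le\sum_i\frac{\pi_i'-\pi_i}{\pi_i}\le\sum_ic_i(\pi_i'-\pi_i)\le0.$$
So no distribution over feasible panels is fairer. By the KKT conditions, such prices exist for $\pi^\circ$ whenever $\mathcal P$ contains a positive vector.

## 6 Discussion

Giving each person a single interval of winning outcomes looks like a severe restriction on a lottery. Our results show that, in the worst case over selection probabilities, it costs only polylogarithmic factors in balance. This holds even when the probabilities must be exact and every outcome must be balanced.

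There are three limitations. First, we have not optimized the exponents, and the bounds say nothing at the sizes of present assemblies. Second, narrow quotas must sometimes be relaxed, by Theorem 3.5. Third, the audit covers individual probabilities and quotas. An organizer who is free to choose the order still controls who can be selected together.

We leave open whether the logarithmic factor in Theorem 3.2 can be replaced by a constant, and whether its order can be found in polynomial time.

## References

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[2] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4):351–360, 1998.

[3] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

[4] G. de Azevedo and P. Gölz. Maximally random sortition. arXiv:2604.02712, 2026.

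[5] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91(4):893–912, 2004.

[6] B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. D. Procaccia. Fair algorithms for selecting citizens' assemblies. *Nature*, 596:548–552, 2021.

[7] B. Flanigan, P. Gölz, A. Gupta, and A. D. Procaccia. Neutralizing self-selection bias in sampling for sortition. In *NeurIPS*, 2020.

[8] B. Flanigan, G. Kehne, and A. D. Procaccia. Fair sortition made transparent. In *NeurIPS*, 2021.

[9] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[10] C. Hasler, E. Eustache, and Y. Tillé. In search of the most balanced sampling design. arXiv:2607.26544, 2026.

[11] J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. In *STOC*, 2024.

[12] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160, 1986.

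[13] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

[14] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020(3):751–780, 2020.

[15] G. Owen. Multilinear extensions of games. *Management Science*, 18(5):P64–P79, 1972.

[16] B. Robertson, C. Price, M. Reale, and P. Davies. Unequal-probability distributional balance and the Horvitz-Thompson estimator. arXiv:2611.17273, 2026.

[17] SAS Institute. The SURVEYSELECT procedure: Sorting by CONTROL variables. *SAS/STAT User's Guide*.

[18] D. L. Stevens and A. R. Olsen. Spatially balanced sampling of natural resources. *Journal of the American Statistical Association*, 99:262–278, 2004.

[19] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169(2):595–632, 2009.

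## A Proof of Theorem 3.1

### A.1 Conventions

The following conventions also apply in Appendix B. Projecting $G$ onto a subspace does not increase $\mathbb E\|G\|$, by Jensen's inequality. Projecting onto a line gives $\|x\|\le2\gamma|x|$. Projecting onto the span of the $a_i$ lets us assume $d\le n$. We scale so that $\gamma\le1$.

Each term of (2.1) has Euclidean norm at most 1, so $\|E_\sigma(\theta)\|\le2n$ always. We may therefore assume that $n$ exceeds any given constant. We use $n$ only as an upper bound on the number of items, so all statements apply to subsets with the same $\lambda=\log 2n$.

In this appendix the lengths are $\pi_i=\ell_i/m$ with integers $\ell_i$. We may assume $m\ge2$ and $\mu\le\sqrt n$, since otherwise the theorem is trivial. The value $E_\sigma(\theta)$ depends only on $c=\lfloor m\theta\rfloor$ modulo $m$, so we regard $E_\sigma$ as a function on $\mathbb Z_m$.

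Let $e(x)$ be the point of the complex unit circle at $x$ full turns from 1, and expand functions as $F(c)=\sum_h\hat F(h)e(hc/m)$. For $1\le h<m$, the sawtooth $\psi(c)=\{c/m\}$ has
$$\kappa_h:=|\hat\psi(h)|=\frac1{m|1-e(h/m)|}\le\frac1{4\min(h,m-h)}.$$
Hence $\sum_h\kappa_h=O(\mu)$.

For a frequency $h$, put $w_i=1-e(h\pi_i)$, and note that $|w_i|^2=2\,\mathrm{Re}\,w_i$. For a set $B$ of items, define
$$W_B(h)=\sum_{i\in B}|w_i|,\qquad D_B(h)=\sum_{i\in B}w_i,\qquad R_B(h)=1+\frac{W_B(h)}{1+|D_B(h)|},$$
and let $\rho(B)=\sum_{h=1}^{m-1}\kappa_hR_B(h)$. We drop $h$ when it is fixed.

### A.2 The Mean Discrepancy of a Block

Let $M_B$ be the average of $E_\sigma$ over all orders $\sigma$ of $B$.

**Lemma A.1.** *We have $\hat M_B(0)=0$, and $|\hat M_B(h)|\le12\kappa_hW_B/(1+|D_B|)$ for $h\ne0$.*

*Proof.* By (2.1),
$$\hat E_\sigma(h)=\hat\psi(h)\sum_{i\in B}a_iw_i\prod_{j\text{ before }i}(1-w_j).$$
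This vanishes for $h=0$. As in Owen's formula for the Shapley value [15], generate $\sigma$ by sorting independent uniform keys in $[0,1]$. Conditioning on the key $u$ of $i$ gives
$$\hat M_B(h)=\hat\psi(h)\sum_{i\in B}a_iw_iI_{B\setminus i},\qquad I_J=\int_0^1P_J(u)\,du,\qquad P_J(u)=\prod_{j\in J}(1-uw_j).\tag{A.1}$$

Since $|1-uw_j|^2=1-u(1-u)|w_j|^2$, we have $|P_J|\le1$ and $|I_J|\le1$. With $V=\sum_{j\in J}|w_j|^2$, the same identity gives
$$|P_{J\setminus j}(u)|\le\exp\big(\tfrac12-u(1-u)V/2\big).$$
From $P_{J\setminus j}=P_J+uw_jP_{J\setminus j}$ we obtain
$$P_J'=-\sum_{j\in J}w_jP_{J\setminus j}=-D_JP_J-u\sum_{j\in J}w_j^2P_{J\setminus j}.$$
For $V>0$, symmetry about $1/2$ gives
$$\int_0^1u\exp\big(-u(1-u)V/2\big)\,du\le\int_0^{1/2}\exp(-uV/4)\,du\le4/V.$$
Integrating the formula for $P'_J$ therefore yields $|D_J||I_J|\le2+4\exp(1/2)<9$, which also holds if $V=0$.

For $J=B\setminus i$ we conclude that $(1+|D_B|)|I_J|\le(3+|D_J|)|I_J|\le12$. Substitute this into (A.1). □

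### A.3 Splitting the Pool

The pigeonhole step below is in the spirit of the dissociation arguments of additive combinatorics [3].

**Lemma A.2.** *Any set $X$ of items can be partitioned into two parts, each with $\rho=O(\mu^3\lambda)$. A polynomial-time randomized algorithm finds such a partition with probability at least $3/4$.*

*Proof.* Let $b=\lceil\log_2m\rceil+1\ge2$. Define $y(h)\in[-\frac12,\frac12)^X$ by $y_i(h)\equiv h\pi_i\pmod 1$. Call $h$ *resonant* if
$$\|y(h)\|_2^2<\|y(h)\|_1/(4b^2).$$
Say that a sign vector $s$ *covers* $h$ if $|\langle s,y(h)\rangle|\ge\|y(h)\|_1/(2b)$.

*Fewer than $b$ sign vectors cover all resonant frequencies.* Scan these frequencies in nonincreasing order of $\|y(h)\|_1$. Whenever one is not yet covered, call it $h_j$ and add $s_j=\mathrm{sign}\,y(h_j)$, which covers it.

Suppose this happens $b$ times. Since $2^b>m$, two subsets of $\{h_1,\dots,h_b\}$ have equal sums modulo $m$. So $\sum_l\varepsilon_lh_l\equiv0\pmod m$ for some nonzero $\varepsilon\in\{0,\pm1\}^b$, and $z=\sum_l\varepsilon_ly(h_l)$ is an integer vector. Let $j$ be the first index with $\varepsilon_j\ne0$, and let $T=\|y(h_j)\|_1>0$. Integrality and resonance give
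$$\|z\|_1\le\|z\|_2^2\le b\sum_{l\ge j}\|y(h_l)\|_2^2\le T/4.$$
But $s_j$ covers no later $h_l$, so $|\langle s_j,z\rangle|\ge T-b\cdot T/(2b)=T/2$. This is a contradiction.

*The partition.* Draw independent uniform numbers $g_j\in[-1,1]$, and set
$$p=\tfrac12\mathbf 1+\tfrac1{4b}\textstyle\sum_jg_js_j\in[\tfrac14,\tfrac34]^X.$$
Put each $i$ into $Y$ independently with probability $p_i$. The sets $Y$ and $X\setminus Y$ have the same distribution.

Fix $h$ and let $\bar D=\sum_ip_iw_i$. Given $g$, we have $\mathbb E|D_Y-\bar D|^2\le\sum_ip_i|w_i|^2\le2|\bar D|$. By Chebyshev's inequality, $|D_Y|<|\bar D|/2$ has probability at most $8/|\bar D|$. Hence
$$\mathbb E\Big[\frac1{1+|D_Y|}\,\Big|\,g\Big]\le\min\Big\{1,\frac{10}{|\bar D|}\Big\}\le\frac{11}{1+|\bar D|}.\tag{A.2}$$

We use the estimates $4|y_i|\le|w_i|\le7|y_i|$. If $h$ is not resonant, then
$$|\bar D|\ge\mathrm{Re}\,\bar D\ge2\|y\|_2^2\ge W_X/(14b^2).$$
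If $h$ is resonant, let $s_j$ cover it. Taylor's theorem for $e(\cdot)$ gives
$$\Big|\sum_is_{j,i}w_i\Big|\ge6|\langle s_j,y\rangle|-20\|y\|_2^2\ge\Big(\frac3b-\frac5{b^2}\Big)\|y\|_1\ge\frac{\|y\|_1}{2b}.$$
So $\bar D$ is an affine function of $g_j$ whose slope has modulus $\beta\in[W_X/(56b^2),\,n]$. Averaging over $g_j$ gives
$$\mathbb E\frac1{1+|\bar D|}\le\frac12\int_{-1}^1\frac{dx}{1+\beta|x|}=\frac{\log(1+\beta)}\beta.$$

In both cases, (A.2) and $W_Y\le W_X$ imply $\mathbb ER_Y(h)=O(b^2\lambda)$. Thus $\mathbb E\rho(Y)=O(\mu^3\lambda)$. Markov's inequality, applied to both parts, completes the proof. □

### A.4 Choosing One Candidate per Block

Fix a nonempty set $Y$ of items and write $\rho=\rho(Y)$. Let $\mathcal H$ be the real Hilbert space of mean-zero functions $F:\mathbb Z_m\to\mathbb R^d$, with norm
$$\|F\|_{\mathcal H}^2=\sum_{h\ne0}\frac{|\hat F(h)|^2}{\kappa_hR_Y(h)}.$$
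This norm is translation invariant. By Cauchy–Schwarz,
$$|F(c)|\le\sqrt\rho\,\|F\|_{\mathcal H}.\tag{A.3}$$

We use the following theorem, an efficient form of a result of Kulkarni, Reis and Rothvoss [11].

**Theorem A.3** (Aden-Ali [1, Theorem 1]). *Given a sequence of vectors of norm at most 1 in a Euclidean space, a linear-time randomized algorithm assigns signs so that each signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors.*

Repeated halving, as in [12], extends it from two choices to many. Let $Q$ be the least power of two with $Q\ge n^7$.

**Lemma A.4.** *For each $v$ in an ordered set of size at most $n$, let $F_{v,1},\dots,F_{v,Q}\in\mathcal H$ have norm at most $\alpha$ and average $\bar F_v$. A polynomial-time algorithm chooses indices $q(v)$ such that, with probability at least $1-n^{-2}$, all $v'$ and $c$ satisfy*
$$\Big\|\sum_{v\le v'}(F_{v,q(v)}-\bar F_v)(c)\Big\|=O(\alpha\sqrt{\rho\mu}).$$

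*Proof.* Suppose $Q'\ge2$ candidates survive for each $v$. Pair them up, list the differences of the pairs in order of $v$, and sign them by Theorem A.3 after dividing by $2\alpha$. Keep the member of each pair that receives a positive coefficient. The average of $v$'s survivors changes by $1/Q'$ times the sum of its signed differences.

Let $\mathbf G$ be a standard Gaussian in $\mathcal H$. By (A.3), $\mathbf G(c)$ has covariance at most $\rho I$, so $\mathbb E\|\mathbf G(c)\|\le\sqrt\rho$. The map $F\mapsto\|F(c)\|$ is $2\sqrt\rho$-Lipschitz, so Gaussian concentration gives
$$\Pr\big[\|\mathbf G(c)\|>\sqrt\rho(1+8\sqrt\mu)\big]\le\exp(-8\mu).$$
Take a union bound over the rounds, the indices $v'$, the points $c$ and the three Gaussians. Each round then changes each prefix sum of averages by $O(\alpha\sqrt{\rho\mu})/Q'$. Sum over $Q'=Q,Q/2,\dots,2$. □

### A.5 Building the Order

Form a binary tree by recursively halving the interval of positions $\{1,\dots,|Y|\}$ as evenly as possible. Its depth is at most $\log_22n$. For each internal node $v$, independently draw $Q$ uniformly random *rankings* of $Y$.

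A *plan* chooses one ranking $q(v)$ for each internal node $v$. It assigns a *block* $B_v$ to each node, as follows. The root gets $Y$. A node fills its left child with the members of its block that come first in its chosen ranking, and gives the rest to its right child. The leaves then form an order of $Y$. For any fixed plan, this order is uniformly random.

The set of items in the first $j$ positions depends only on the choices at nodes containing both $j$ and $j+1$. A *label* consists of two cuts $0\le j<j'\le|Y|$, together with the choices at these nodes for both cuts. It determines the set of items in positions $j+1,\dots,j'$, which we call its *run*. We record three facts:

- There are at most $n^2Q^{2\log_22n}\le\exp(25\lambda^2)$ labels.
- The run of a fixed label is a uniformly random subset of $Y$ of size $j'-j$.
- Every block of every plan is a run.

**Proposition A.5.** *With probability at least $1-1/n$ over the rankings, there is a plan whose order has, for every prefix and every spin, discrepancy $O(\lambda(\lambda^2+\mu)\sqrt\mu\,\rho)$. Given such rankings, a polynomial-time algorithm finds such a plan with probability at least $1-1/n$.*

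*Proof.* We establish two properties of the rankings and then choose the plan.

*Step 1: every run has small mean discrepancy.* Let $x=25\lambda^2+4\mu$ and $L=12x$. Fix a frequency, and let $B$ contain each item of $Y$ independently with probability $u$. The variables $W_B$, $\mathrm{Re}\,D_B$ and $\mathrm{Im}\,D_B$ are sums of independent terms bounded by 2. Each has variance at most
$$u\sum_{i\in Y}|w_i|^2\le2u|D_Y|\le2uW_Y.$$
By Bernstein's inequality, each is within $2\sqrt{u|D_Y|x}+2x$ of its mean, except with total probability $6\exp(-x)$. In that case
$$W_B\le2uW_Y+L\qquad\text{and}\qquad|D_B|\ge u|D_Y|/2-L.$$
It follows that $uW_Y\le R_Y(1+u|D_Y|)\le R_Y(1+2|D_B|+2L)$, and so
$$W_B/(1+|D_B|)\le7LR_Y.\tag{A.4}$$

A uniform subset of size $s$ is such a set $B$ with $u=s/|Y|$, conditioned on $|B|=s$. This event has probability at least $1/(n+1)$. A union bound therefore gives (A.4) for all runs and frequencies, with probability at least $1-1/(2n)$. By Lemma A.1 and (A.3), every run $B$ then satisfies
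$$\|M_B\|_{\mathcal H}\le84L\sqrt\rho\qquad\text{and}\qquad\|M_B(c)\|\le168L\rho.\tag{A.5}$$

*Step 2: the candidate splits have the right average.* Fix an internal node $v$ and the choices at its proper ancestors, and condition on the resulting block $B$. Ranking $q$ of $v$ splits $B$ into a left part $B_q'$ and a right part $B_q''$. Define
$$M_{B,q}(c)=M_{B_q'}(c)+M_{B_q''}\big(c+\ell(B_q')\big).$$
These $Q$ functions are independent, and their coordinates are bounded by $n$. Their expectation is $M_B$, by (2.2), because a uniform split followed by uniform orders of the parts is a uniform order.

By Hoeffding's inequality, a given coordinate of their average at a given $c$ deviates by more than $n^{-2}$ with probability at most $2\exp(-n/2)$. Recall that $d\le n$ and $\mu\le\sqrt n$. With probability at least $1-1/(2n)$, all nodes, ancestor choices and points $c$ therefore satisfy
$$\Big|\frac1Q\sum_qM_{B,q}(c)-M_B(c)\Big|\le\frac1n.\tag{A.6}$$

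*Step 3: choosing the plan.* Assume (A.5) and (A.6). Let level $s$ consist of the nodes at depth $s$ and the leaves at smaller depth. We fix the plan one level at a time. On reaching level $s$, we know each block $B_v$ on it, and the sum $X_v$ of the $\ell_i$ over all items to its left. Later choices change neither.

Apply Lemma A.4 to the internal nodes of this level, from left to right, with $F_{v,q}(c)=M_{B_v,q}(c+X_v)$. By (A.5) we may take $\alpha=168L\sqrt\rho$. Together with (A.6), this gives, for all $v'$ and $c$,
$$\Big\|\sum_{v\le v'}\big(F_{v,q(v)}(c)-M_{B_v}(c+X_v)\big)\Big\|=O(L\rho\sqrt\mu).\tag{A.7}$$
All levels succeed with probability at least $1-1/n$.

Now fix $j$ and $c$. Let $T_s$ be the sum of $M_{B_v}(c+X_v)$ over the nodes of level $s$ contained in $\{1,\dots,j\}$. At the last level, $T_s$ is the discrepancy of the first $j$ items. By (A.5), $\|T_0\|=O(L\rho)$.

The difference $T_{s+1}-T_s$ is a sum of the form (A.7), plus at most one further term. That term comes from the left child of the node containing both $j$ and $j+1$, and it is bounded by (A.5). Summing over the $O(\lambda)$ levels gives $O(\lambda L\rho\sqrt\mu)$.

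The algorithm evaluates $M_B$ for only $O(nQ)$ sets, and (A.1) computes each one by integrating polynomials of degree less than $n$. □

*Proof of Theorem 3.1.* Split the items by Lemma A.2, order each nonempty part by Proposition A.5, and concatenate the orders. Equation (2.2) gives the bound for every prefix. The success probability is at least $3/4-4/n\ge1/2$. □

## B Proof of Theorem 3.2

Write $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer. Set
$$r=\lceil40\lambda^2\rceil,\qquad m_0=(4rn)^r,\qquad\eta=\frac1{8nm_0},\qquad m=\frac n\eta=8n^2m_0.$$
Then $\log 2mn=O(\lambda^3)\le\sqrt n$. For every denominator up to $m$, the bound of Theorem 3.1 is at most some $\Gamma=O(\lambda^{31/2})$.

Call a set $Z$ of items *commensurable* if some integer $1\le m'\le m_0$ satisfies $|m'\pi_i|_{\mathbb T}\le1/(2n)$ for all $i\in Z$.

### B.1 Commensurable Lengths

**Lemma B.1.** *Every commensurable set $Z$ has a subset of size at least $|Z|/2$ with an order $\sigma$ such that $\sup_\theta\|E_\sigma(\theta)\|\le3\Gamma+3$.*

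*Proof.* Write $m'\pi_i=\ell_i+\delta_i$ with $\ell_i$ a nonnegative integer and $|\delta_i|\le1/(2n)$. Keep the larger of the sets $\{i:\delta_i\ge0\}$ and $\{i:\delta_i<0\}$. Order it by Theorem 3.1 for the rounded lengths $\ell_i/m'$. In the rounded wheel, every prefix contributes discrepancy at most $\Gamma$, and hence every suffix contributes at most $2\Gamma$.

Fix $\theta$. Let $X_j=\ell_{i_1}+\dots+\ell_{i_j}$ and $c_j=\lfloor m'\theta+\delta_{i_1}+\dots+\delta_{i_j}\rfloor$. Then
$$\lfloor x_j+\theta\rfloor=\lfloor(X_j+c_j)/m'\rfloor.$$
The $\delta_i$ have a common sign and total absolute value at most $1/2$, so the sequence $c_j$ changes value at most once. Whenever $c_{j-1}=c_j$, the difference of floors for item $i_j$ in (2.1) is the same as in the rounded wheel at spin $c_j/m'$.

Thus $E_\sigma(\theta)$ is the sum of at most four pieces: a rounded prefix, a rounded suffix, one term of (2.1), and the correction $-\sum a_i\delta_i/m'$ over the other items. Their seminorms are at most $\Gamma$, $2\Gamma$, 2 and 1. □

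### B.2 Incommensurable Lengths

The next proof uses the greedy dissociation argument of inverse Littlewood–Offord theory [19].

**Lemma B.2.** *Suppose every commensurable subset of $Y$ has fewer than $|Y|/2$ items. Let $8r\le s\le|Y|-8r$, and let $S$ be a uniformly random subset of $Y$ of size $s$. Then for every real $x$,*
$$\Pr\big[|\pi(S)-x|_{\mathbb T}\le\eta\big]\le(n+1)2^{1-r}.$$

*Proof.* Call a set $J$ *separated* if $|\sum_{j\in J}\varepsilon_j\pi_j|_{\mathbb T}>2\eta$ for all nonzero $\varepsilon\in\{0,\pm1\}^J$. Let $\langle J\rangle$ be the set of $i\in Y$ with $|\pi_i-\sum_{j\in J}\varepsilon_j\pi_j|_{\mathbb T}\le2\eta$ for some $\varepsilon\in\{0,\pm1\}^J$. If $J$ is separated and $i\notin\langle J\rangle$, then $J\cup\{i\}$ is separated.

If $|J|\le r$, Dirichlet's simultaneous approximation theorem gives $1\le m'\le m_0$ with $|m'\pi_j|_{\mathbb T}\le1/(4rn)$ for all $j\in J$. Every $i\in\langle J\rangle$ then satisfies
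$$|m'\pi_i|_{\mathbb T}\le1/(4n)+2\eta m_0=1/(2n).$$
So $\langle J\rangle$ is commensurable and contains less than half of $Y$.

By taking complements and changing $x$, we may assume $s\le|Y|/2$. Draw a random sequence of $2s$ distinct items, and keep each on a fair coin flip. Conditioned on keeping exactly $s$, an event of probability at least $1/(n+1)$, the kept set is distributed as $S$. It therefore suffices to prove the bound $2^{1-r}$ without conditioning.

Scan the sequence, starting from $J=\emptyset$ and adding each item that lies outside $\langle J\rangle$, until $|J|=r$. All items scanned so far lie in $\langle J\rangle$, so the next item is added with conditional probability at least $1/2$. The scan fails to reach size $r$ with probability at most
$$\Pr[\mathrm{Bin}(8r,1/2)<r]\le\exp(-9r/4)\le2^{-r}.$$

If it succeeds, condition on the sequence and on the coins outside $J$. The $2^r$ subset sums of $J$ are pairwise more than $2\eta$ apart modulo 1. At most one of them brings the total within $\eta$ of $x$, and this outcome has probability $2^{-r}$. □

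### B.3 Combining the Cases

**Lemma B.3.** *Every nonempty set $X$ of items has a subset of size at least $|X|/8$ with an order $\sigma$ such that $\sup_\theta\|E_\sigma(\theta)\|=O(\Gamma)$.*

*Proof.* Round the lengths down to $\pi'_i=\lfloor m\pi_i\rfloor/m$. By Lemma A.2, some $Y\subseteq X$ with $|Y|\ge|X|/2$ has $\rho(Y)=O(\mu^3\lambda)$ for the rounded lengths. If $Y$ has a commensurable subset of size at least $|Y|/2$, apply Lemma B.1.

Otherwise, draw the rankings of Appendix A.5 for $Y$. Apply Lemma B.2 to the *true* lengths, and take a union bound over labels. Except with probability $(n+1)2^{1-r}\exp(25\lambda^2)<1/2$,
$$|\pi(S)|_{\mathbb T}>\eta\quad\text{for every run $S$ with }8r\le|S|\le|Y|-8r.\tag{B.1}$$
So some rankings satisfy both (B.1) and Proposition A.5 for the rounded lengths. Let $\sigma$ be the order that the proposition provides. Its rounded discrepancy $E'_\sigma$ has seminorm $O(\Gamma)$ at every spin, and its true and rounded endpoints satisfy $0\le x_j-x'_j\le\eta$.

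Fix $\theta$, and call $j$ *exceptional* if $\lfloor x_j+\theta\rfloor\ne\lfloor x_j'+\theta\rfloor$. This implies $\{x_j+\theta\}<\eta$. If $j<j'$ are both exceptional, then $|x_{j'}-x_j|_{\mathbb T}\le\eta$. By (B.1), either $j'-j<8r$ or $j'-j>|Y|-8r$. Comparing every exceptional index with the smallest one shows that there are at most $16r$ of them.

Each exceptional index changes at most two terms of (2.1), each by Euclidean norm at most 1. The lengths themselves change by at most $\eta$ in total. Hence
$$|E_\sigma(\theta)-E'_\sigma(\theta)|\le32r+\eta=O(\lambda^2).\qquad\square$$

*Proof of Theorem 3.2.* Apply Lemma B.3 repeatedly to the items not yet ordered. None remain after $O(\lambda)$ rounds. Concatenate the resulting orders. By (2.2), every spin has discrepancy $O(\lambda\Gamma)=O(\lambda^{33/2})=O(\log^{17}2n)$. □

## C Proof of Theorem 3.5

Delete the all-ones column from the Sylvester Hadamard matrix of order $t/2$, and call the resulting rows $z_1,\dots,z_{t/2}\in\{\pm1\}^k$, where $k=t/2-1$. They satisfy
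$$\sum_jz_j=0,\qquad\sum_jz_jz_j^{\mathsf T}=\tfrac t2I,\qquad\langle z_j,z_l\rangle=-1\quad(j\ne l).$$
Take a pool of $n=2k$ volunteers, and identify its subsets with sign vectors. Define $t$ binary features by membership in the sets $S_j=(z_j,-z_j)$ and $T_j=(z_j,z_j)$. Impose the lower quota $(|S_j|-1)/2$ on $S_j$ and the lower quota $|T_j|/2$ on $T_j$. Both are integers.

If a panel $P$ of size $k$ has sign vector $x$, and a group $S$ has sign vector $s$, then
$$|P\cap S|=|S|/2+\langle x,s\rangle/4.\tag{C.1}$$
Each $S_l$ has size $k$. Its inner product with each $S_j$ is at least $-2$, and its inner product with each $T_j$ is 0. So every $S_l$ is a feasible panel. The uniform distribution on these panels gives everyone probability $1/2$. Since marginals sum to $n/2$, these are the unique optimal marginals for both Maximin and NW.

On any wheel with these marginals, the spins 0 and $1/2$ select complementary panels $x$ and $-x$. The $t$ group vectors satisfy $\sum_sss^{\mathsf T}=tI$, so $\sum_s\langle x,s\rangle^2=tn$. Some group therefore has $|\langle x,s\rangle|\ge\sqrt n$. By (C.1), one of the two panels falls short of that group's quota by at least $\sqrt n/4-1/2$. □
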